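# An elementary proof of the Goldenshluger–Spokoiny upper bounds for the shape–from–moments problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger and Spokoiny bounded the mean squared error of a threshold estimator of the support function of a planar convex set, built from moments observed in Gaussian noise of level $\sigma$. Their bounds concern a fixed direction in which shallow caps of depth $s$ have area at least $Ls^\alpha$. We give a short proof of these bounds, for geometric and for Legendre moments, with the original estimators and tuning. A one–variable calculus inequality replaces the entropy estimate and Talagrand's theorem. We also show that the accompanying lower bound of order $\sigma^{2/\alpha}$ for Legendre moments is false: when $\alpha$ and $L$ are known, the order $\sigma^{4/(2\alpha-1)}$ is attainable.

*Mathematics Subject Classification:* 62C20, 62G20, 94A12

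*Key words or phrases:* Moments – Support function – Legendre polynomials – Level crossings – Radon transform

## 1. Introduction

This paper concerns the recovery of a convex planar set $G$ from noisy integrals of polynomials over $G$. Such data arise in tomography, because the moments of a projection of $G$ are moments of $G$ itself.

Goldenshluger and Spokoiny (2004), cited below as GS, estimate the support function of $G$ in a given direction in two steps. They estimate the area of $G$ beyond a moving line by a truncated Legendre series, and then record the last position at which this estimate reaches a threshold. Their main result is that, for Legendre moments, the mean squared error is $O([\sigma^2\ln(1/\sigma)]^{1/\alpha})$ under the cap condition (2) below. For geometric moments they obtain a logarithmic rate. Related boundary problems for images are treated in Goldenshluger and Spokoiny (2006) and Goldenshluger and Zeevi (2006). Kousholt and Schulte (2016) study recovery from moments in the symmetric difference metric.

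The only earlier proof of these bounds known to us is that of GS. It is written out for geometric moments and omitted, as similar, for Legendre moments. It uses a pointwise decay inequality for Legendre polynomials, a spectral bound for the matrix of their coefficients, a covering number estimate, a theorem of Talagrand (1994) on Gaussian suprema, and a division of the risk into three terms.

Our aim is to dispense with all of these. The stochastic error of the area estimate is a polynomial that vanishes at the right endpoint. To come near the threshold it must therefore travel some distance at a high level. This bounds the loss, path by path, by a single integral (Lemma 2), whose expectation is controlled by Hölder's inequality at each fixed point. No maximal inequality is needed, and one argument serves both designs. The main result, Theorem 4, takes two short lemmas and one further paragraph.

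The estimators, and the use of the cap condition to turn an error in area into an error in position, are due to GS. Measuring the variation of a path above a level is an integrated form of the crossing method of Rice (1945), although Rice's formula is not used. Bounding a truncation error through Legendre's differential equation is a classical device, applied to moment problems by Talenti (1987) and by Kousholt and Schulte (2016).

One assertion of GS cannot be reproved. Their Theorem 5 states a minimax lower bound of order $\sigma^{2/\alpha}$ for Legendre moments. We disprove it and give a replacement. This part is logically separate from the proof of their upper bounds.

Sections 2 and 3 state the results for geometric and Legendre moments, with theorems numbered as in GS. Section 4 transfers them to Radon data. All proofs are in Section 5.

## 2. Reconstruction from geometric moments

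Fix $h\in(0,1)$ and an angle $\theta$. Throughout, $G$ is a compact convex set that has the origin as an interior point and lies in the open disc of radius $1-h$ about the origin. We use the coordinates $u=x\cos\theta+y\sin\theta$ and $v=-x\sin\theta+y\cos\theta$. The quantity to be estimated is the *support value*
$$\tau=\max_G u\in(0,1-h).$$

Let $\psi(t)$ be the length of the chord $G\cap\{u=t\}$, and let
$$g(t)=\int_t^1\psi(u)\,du$$
be the area of the cap $G\cap\{u\ge t\}$. Thus $g(t)=0$ for $t\ge\tau$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(-1,1)$. Since $0\le\psi\le2$, we have $\|\psi\|^2\le8$.

Let $p_n=\sqrt{n+1/2}\,P_n$ be the orthonormal Legendre polynomials, and put
$$\nu_n=\iint_G p_n(u)\,dx\,dy=\int_{-1}^1p_n\psi,\qquad a_n(t)=\int_t^1p_n .$$
Parseval's identity for $\psi$ and $\mathbf 1_{[t,1]}$ gives $g(t)=\sum_{n\ge0}a_n(t)\nu_n$ for every $t\in[-1,1]$. Given estimates $\hat\nu_n$, an integer $N\geq 0$ and a threshold $r>0$, the estimators of GS are
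$$\hat g(t)=\sum_{n=0}^Na_n(t)\hat\nu_n,\qquad \hat\tau=\max\{t\in(0,1-h]:\hat g(t)\ge r\}.\tag{1}$$
We set $\hat\tau=0$ if no such $t$ exists.

In this section the data are
$$y_{k,l}=\iint_Gx^ky^l\,dx\,dy+\sigma\varepsilon_{k,l},\qquad k,l\ge0,$$
with independent standard Gaussian $\varepsilon_{k,l}$. To form $\hat\nu_n$, expand $p_n(x\cos\theta+y\sin\theta)$ in monomials and replace each $x^ky^l$ by $y_{k,l}$. Put
$$\Lambda=\ln\frac1{\sigma^2h^2},\qquad N_*=\Big\lfloor\frac{\Lambda-\ln\Lambda}{\ln32}\Big\rfloor .$$

**Theorem 1.** *For geometric moments, $N=N_*$ and all sufficiently small $\sigma$,*
$$\sup_{t\in[0,1]}\mathbb E|\hat g(t)-g(t)|^2\le 56/\Lambda .$$

Fix $\alpha\ge1$ and $L,\Delta>0$. The class $\mathcal G_\theta(\alpha,L)$ consists of the sets $G$ as above for which
$$g(t)\ge L(\tau-t)^\alpha\qquad\text{whenever } \tau-\Delta<t<\tau\text{ and } t\ge0.\tag{2}$$
No set satisfies (2) with $\alpha<1$, because $g(t)\le2(\tau-t)$. "Sufficiently small $\sigma$" always means below a bound that depends only on $h,\alpha,L,\Delta$.

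As in GS, $\Delta$ is suppressed from the notation, but it must be common to the whole class. Otherwise, for $\alpha>1$, the class would contain arbitrarily thin rectangles of different lengths, and no estimator would be uniformly consistent.

**Theorem 2.** *For geometric moments, let $N=N_*$ and $r=2[\ln\Lambda/(h^2\Lambda)]^{1/2}$. For all sufficiently small $\sigma$,*
$$\sup_{G\in\mathcal G_\theta(\alpha,L)}\mathbb E|\hat\tau-\tau|^2\le17\,(hL)^{-2/\alpha}\Big[\frac{\ln\Lambda}{\Lambda}\Big]^{1/\alpha}.$$

## 3. Reconstruction from Legendre moments

Now let the data be
$$y_n=\nu_n+\sigma\varepsilon_n,\qquad n\ge0,\tag{3}$$
with independent standard Gaussian $\varepsilon_n$, and take $\hat\nu_n=y_n$ in (1).

**Theorem 3.** *In the model (3), for every $N$,*
$$\sup_{t\in[0,1]}\mathbb E|\hat g(t)-g(t)|^2\le\sigma^2+\frac{16}{N+1}.$$

Theorems 1 and 3 imply their counterparts in GS, whose bounds contain additional factors $h^{-2}$. The main result is the following.

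**Theorem 4.** *In the model (3), let $N=\lfloor\sigma^{-2}\rfloor$ and $r=2\sigma\sqrt{\ln(1/\sigma^2)}$. For every $\alpha\ge1$ and all sufficiently small $\sigma$,*
$$\sup_{G\in\mathcal G_\theta(\alpha,L)}\mathbb E|\hat\tau-\tau|^2\le17\Big[\frac{\sigma^2}{L^2}\ln\frac1{\sigma^2}\Big]^{1/\alpha}.$$

We turn to the question of optimality. Put
$$\delta=(\sigma/L)^{2/(2\alpha-1)},\qquad\lambda=\tfrac14L\delta^{\alpha-1},\qquad\tilde g(t)=\sum_{n=0}^\infty a_n(t)y_n .$$
For each $t$ the series converges almost surely, since $\sum_n a_n(t)^2=1-t$. Let $\tilde\tau$ be the smallest minimizer of $\tilde g(t)+\lambda t$ over the grid $\delta\mathbb Z\cap[0,1]$.

**Theorem 5.** *Consider the model (3), with $\sigma$ so small that $\delta<\min(h,\Delta)$.*

*(i) There is an absolute constant $C$ such that, for every $\alpha\ge1$,*
$$\sup_{G\in\mathcal G_\theta(\alpha,L)}\mathbb E|\tilde\tau-\tau|^2\le C(\sigma/L)^{4/(2\alpha-1)}.$$

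*(ii) Suppose that $1\le\alpha\le2$ and that the set*
$$G_0=\{|u|\le\Delta,\ 2|v|\le\alpha L(\Delta-u)^{\alpha-1}\}$$
*(a rectangle if $\alpha=1$) lies in the open disc of radius $1-h$. Then every estimator $T$ satisfies*
$$\sup_{G\in\mathcal G_\theta(\alpha,L)}\mathbb E|T-\tau|^2\ge\tfrac1{26}(\sigma/L)^{4/(2\alpha-1)}.$$

Since $4/(2\alpha-1)>2/\alpha$, part (i) contradicts the lower bound of order $(\sigma/L)^{2/\alpha}$ in Theorem 5 of GS. The error occurs after their equation (36). There a sum of squares, subject to one linear constraint, is bounded from above by a quantity that is in fact its constrained minimum.

The criterion defining $\tilde\tau$ is of the cumulative sum or excess mass type; see Page (1954), Hartigan (1987) and, for departure from a baseline, Mallik et al. (2011). The scale $\sigma^{2/(2\kappa+1)}$, here with $\kappa=\alpha-1$, is familiar from the location of a cusp of order $\kappa<1/2$; see Chernoyarov, Dachian and Kutoyants (2015).

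## 4. Application to tomography

The Radon transform of $\mathbf 1_G$ at the angle $\theta$ is the chord function $\psi$. A noisy projection at this angle therefore has the form
$$Y(dt)=\psi(t)\,dt+\sigma W(dt),\qquad -1\le t\le1,$$
where $W$ is Gaussian white noise. The variables $y_n=\int p_n\,dY$ follow the model (3), and conversely $\int_t^1dY=\tilde g(t)$. Hence Theorems 3–5 hold for this observation scheme.

*Remarks.* 1. If projections at further angles are available, the upper bounds remain valid. The lower bound in Theorem 5(ii) is asserted for the single projection only.

2. The proofs of Theorems 1–4 do not use convexity. The set enters only through (2), the bound $\|\psi\|^2\le8$, and the vanishing of $\psi$ beyond $\tau\in(0,1-h)$.

3. The estimator $\hat\tau$ needs neither $\alpha$ nor $L$, whereas $\tilde\tau$ uses both.

## 5. Proofs

Besides the fact that the $p_n$ form an orthonormal basis, we use two identities [Szegő (1975, Chapter IV)]:
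$$\big((1-t^2)p_n'\big)'=-n(n+1)p_n,\qquad (n+1)P_{n+1}=(2n+1)tP_n-nP_{n-1}.$$
The second is needed only for geometric moments. For a standard Gaussian variable $\zeta$ we use $\mathbb E\zeta^8=105<2^8$ and $\mathbb P\{|\zeta|\ge z\}\le e^{-z^2/2}$ for $z\ge0$.

For either design, write
$$\xi_n=\hat\nu_n-\nu_n,\qquad X(t)=\sum_{n=0}^Na_n(t)\xi_n,\qquad\beta=\frac4{\sqrt{N+1}}.$$
The random polynomial $X$ is centered, does not depend on $G$, and satisfies $X(1)=0$. Since $X'=-\sum_{n\le N}\xi_np_n$,
$$V^2:=\mathbb E\|X'\|^2=\sum_{n=0}^N\mathbb E\xi_n^2 .$$

### 5.1. Proof of Theorems 1 and 3

We begin with the bias, which is the same for both designs.

**Lemma 1.** *For all $t\in[-1,1]$ we have $|\hat g(t)-g(t)-X(t)|=\big|\sum_{n>N}a_n(t)\nu_n\big|\le\beta$.*

*Proof.* For $n\ge1$ we have $a_n(\pm1)=0$ and $a_n'=-p_n$. Integrating the differential equation gives $n(n+1)a_n=(1-t^2)p_n'$. Integration by parts then shows that, for $m,n\ge1$,
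$$n(n+1)\int_{-1}^1\frac{a_ma_n}{1-t^2}\,dt=\int_{-1}^1a_mp_n'=\int_{-1}^1p_mp_n .$$
So the finite sum $b=\sum_{n=N+1}^M\nu_na_n$ satisfies
$$\|b\|^2\le\int_{-1}^1\frac{b^2}{1-t^2}\,dt=\sum_{n=N+1}^M\frac{\nu_n^2}{n(n+1)}\le\frac8{(N+1)^2},\qquad\|b'\|^2=\sum_{n=N+1}^M\nu_n^2\le8 .$$
Hence $b(t)^2=-2\int_t^1bb'\le2\|b\|\,\|b'\|\le\beta^2$. Let $M\to\infty$. □

It follows that $\mathbb E|\hat g(t)-g(t)|^2\le\beta^2+\mathbb EX(t)^2$.

*Proof of Theorem 3.* By Bessel's inequality for $\mathbf 1_{[t,1]}$,
$$\mathbb EX(t)^2=\sigma^2\sum_{n=0}^Na_n(t)^2\le\sigma^2,\qquad0\le t\le1.\tag{4}$$
This proves the theorem. □

*Proof of Theorem 1.* Let $A_n$ be the sum of the absolute values of the coefficients of $P_n(x\cos\theta+y\sin\theta)$. Then $A_0=1$ and $A_1\le\sqrt2$, and the recurrence gives $A_{n+1}\le2\sqrt2A_n+A_{n-1}$. By induction $A_n\le4^n$, so Minkowski's inequality yields $\mathbb E\xi_n^2\le\sigma^2(n+\frac12)16^n$. For $N=N_*$ and small $\sigma$ we have $32^N\le(\sigma h)^{-2}$. Therefore
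$$V\le\sigma(N+1)4^N\le(N+1)h^{-4/5}\sigma^{1/5}.\tag{5}$$
On $[0,1]$ we have $|X(t)|=|\int_t^1X'|\le\|X'\|$, so $\mathbb EX(t)^2\le V^2=o(1/\Lambda)$. Finally, $\Lambda\beta^2\to16\ln32<56$. □

### 5.2. Proof of Theorems 2 and 4

The key inequality holds for every realization of the noise.

**Lemma 2.** *Let $G\in\mathcal G_\theta(\alpha,L)$ and $2\beta\le r<L\Delta^\alpha/2$. Then*
$$|\hat\tau-\tau|^2\le\Big(\frac{2r}L\Big)^{2/\alpha}+J,\qquad\text{where}\quad J=\frac1\beta\int_0^1|X'(t)|\,\mathbf 1\{|X(t)|>r-2\beta\}\,dt .$$

*Proof.* Suppose that $|X|$ reaches $r-\beta$ somewhere in $[0,1]$. Since $X(1)=0$, there is an interval on which $|X|$ passes between the levels $r-\beta$ and $r-2\beta$, exceeding $r-2\beta$ in its interior. The integral of $|X'|$ over this interval is at least $\beta$. Thus $J\ge1\ge|\hat\tau-\tau|^2$.

Otherwise $|\hat g-g|<r$ on $[0,1]$, by Lemma 1. Since $g=0$ on $[\tau,1]$, this gives $\hat\tau\le\tau$. Put $s=(2r/L)^{1/\alpha}<\Delta$. If $\tau-s>0$, then (2) gives $\hat g(\tau-s)>Ls^\alpha-r=r$, whence $\hat\tau\ge\tau-s$. If $\tau-s\le0$, the same conclusion is trivial. So $|\hat\tau-\tau|\le s$. □

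In both theorems $r\to0$, and the asserted bound equals $17\,(r/(2L))^{2/\alpha}$. Because $\alpha\ge1$, we have $(2r/L)^{2/\alpha}\le16\,(r/(2L))^{2/\alpha}$, and $r^2\le r^{2/\alpha}$ for $r\le1$. Moreover, $J$ does not depend on $G$. It therefore suffices to check that
$$\beta=o(r)\quad\text{and}\quad\mathbb EJ=o(r^2)\qquad\text{as }\sigma\to0.\tag{6}$$
In both cases we use the Cauchy–Schwarz bound $\int_0^1(\mathbb EX'(t)^2)^{1/2}dt\le V$.

*Proof of Theorem 2.* Here $\beta^2\asymp1/\Lambda$ and $r^2\asymp\ln\Lambda/\Lambda$, so $\beta=o(r)$. Dropping the indicator in $J$ and using (5),
$$\mathbb EJ\le V/\beta=O(\Lambda^{3/2}\sigma^{1/5})=o(r^2).$$
This is (6). □

*Proof of Theorem 4.* Here $\beta\le4\sigma=o(r)$, and $2V/\beta=\sigma(N+1)/2\le1/\sigma$ for $\sigma\le1$. For fixed $t\in[0,1]$, the variables $X(t)$ and $X'(t)$ are centered Gaussian. Hölder's inequality with exponents $8$ and $8/7$, together with (4), gives
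$$\mathbb E\big[|X'(t)|\,\mathbf 1\{|X(t)|>r-2\beta\}\big]\le2\big(\mathbb EX'(t)^2\big)^{1/2}\exp\Big\{-\frac7{16}\,\frac{(r-2\beta)^2}{\sigma^2}\Big\}.$$
Since $(r-2\beta)^2/\sigma^2=(8-o(1))\ln(1/\sigma)$, the exponential equals $\sigma^{7/2-o(1)}$. Integrating over $t$, we obtain
$$\mathbb EJ\le\frac{2V}\beta\,\sigma^{7/2-o(1)}\le\sigma^{5/2-o(1)}=o(r^2).$$
This is (6). □

### 5.3. Proof of Theorem 5

Note that $L^2\delta^{2\alpha-1}=\sigma^2$, and hence $\lambda^2\delta=\sigma^2/16$.

(i) Since $G$ is convex and contains the origin, $\psi$ is concave on $[0,\tau]$. The mean of a nonnegative concave function over an interval is at least half its supremum, by comparison with an inscribed triangle. For $\delta\le s\le\tau$, this and (2) give
$$\frac{g(\tau-s)}s\ge\frac12\sup_{[\tau-s,\tau]}\psi\ge\frac{g(\tau-\delta)}{2\delta}\ge2\lambda.\tag{7}$$

Let $t_0$ be the grid point in $[\tau,\tau+\delta)$, which exists because $\delta<h$. Label the grid points $t_k=t_0+k\delta$, and put $M(t)=g(t)+\lambda t$. For $k\ge0$ we have $M(t_k)-M(t_0)=\lambda k\delta$. For $k\le-4$ we have $\tau-t_k\ge(|k|-1)\delta$, so (7) gives
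$$M(t_k)-M(t_0)\ge2\lambda(|k|-1)\delta-\lambda|k|\delta\ge\tfrac12\lambda|k|\delta .$$

By Parseval's identity, the increment of $\tilde g-g$ from $t_0$ to $t_k$ is centered Gaussian with variance $\sigma^2|k|\delta$. If $\tilde\tau=t_k$ with $|k|\ge4$, this increment is at most $-\lambda|k|\delta/2$. Hence
$$\mathbb P\{\tilde\tau=t_k\}\le\exp\Big\{-\frac{\lambda^2|k|\delta}{8\sigma^2}\Big\}=e^{-|k|/128},\qquad|k|\ge4 .$$
As $|t_k-\tau|\le(|k|+1)\delta$, we conclude that
$$\mathbb E|\tilde\tau-\tau|^2\le\delta^2\Big[16+2\sum_{k\ge4}(k+1)^2e^{-k/128}\Big]=C\delta^2 .$$

(ii) We use the standard two–point argument, with the sets $G_0$ and $G_1=G_0\cap\{u\le\Delta-\delta\}$. Both are convex because $1\le\alpha\le2$, and both have the origin as an interior point. Their support values differ by $\delta$. Their caps of depth $s<\Delta$ have areas $Ls^\alpha$ and $L[(s+\delta)^\alpha-\delta^\alpha]\ge Ls^\alpha$, so both sets belong to $\mathcal G_\theta(\alpha,L)$.

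By Parseval's identity, the distance $d$ between their sequences of Legendre moments satisfies
$$d^2=\int_0^\delta(\alpha Ls^{\alpha-1})^2\,ds=\frac{\alpha^2}{2\alpha-1}\,\sigma^2<4\sigma^2 .$$
Let $\Phi$ be the standard Gaussian distribution function. By the Neyman–Pearson lemma, the two error probabilities of any test between $G_0$ and $G_1$ sum to at least $2\Phi(-d/(2\sigma))\ge2\Phi(-1)$. The test that selects the support value nearer to $T$ errs only if $|T-\tau|\ge\delta/2$. Thus, for one of the two sets,
$$\mathbb E|T-\tau|^2\ge\Phi(-1)\,\delta^2/4\ge\delta^2/26 .$$
This proves (ii). □
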